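# The critical dimension of Expectation Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Propagation (EP) approximates a posterior by a Gaussian. Dehaene and Barthelmé proved that it is exact in the limit of many observations $n$, when the dimension $p$ is fixed and the log-sites have bounded third and fourth derivatives. They suggested that a finer analysis would reach $p=n$. We determine how far their result extends, in the worst case over sites that have this smoothness and are also strongly log-concave, with constants independent of $p$.

The worst-case error of the EP mean is of order $p^2/n^{3/2}$ posterior standard deviations. EP thus remains accurate well past the dimension $n^{1/2}$ at which the mode fails, but breaks down at $n^{3/4}$. An explicit skewness correction moves the breakdown to $n^{4/5}$, and this exponent is final for deterministic methods in the following sense. Divide the sites between two machines of unlimited computing power. For $p=o(n^{4/5})$, under a mild bound on the size of the inputs, $O(p^3\log^2 n)$ bits of communication locate the posterior mean to a vanishing fraction of a standard deviation. For $n^{4/5+\delta}\le p\le n$, every deterministic protocol needs more than $\exp(n^{\delta/4})$ bits. Among deterministic protocols that use $o(p^3)$ bits, the rate of EP is optimal.

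## Introduction

Deterministic approximations are the usual alternative to Monte Carlo when a posterior must be computed quickly. Expectation Propagation (Minka, 2001) is among the most accurate. It handles one likelihood term, or site, at a time and passes only Gaussian messages, which makes it attractive for distributed data (Vehtari et al., 2020).

Dehaene and Barthelmé (2018) explained its success in fixed dimension. They showed that an update of EP, or of their variant averaged-EP (aEP), is close to a Newton step. Both methods therefore have a fixed point near the canonical Gaussian approximation (CGA), the Gaussian fitted at the mode. Their error bound grows linearly with $p$. They attributed this to their proof, and expected that the theory could be extended to $p=n$. They also asked when EP improves on the CGA.

Some partial answers are known. Measure the error of a mean in posterior standard deviations. The mode has error of order $p/\sqrt n$ (Katsevich, 2023). For $p=1$ and strongly log-concave sites with six bounded derivatives, EP has error $O(n^{-3/2})$ (Dehaene and Barthelmé, 2015). Gaussian variational inference has error $O(p^3/n^{3/2})$ when $p^2\lesssim n$, under weaker global assumptions than ours (Katsevich and Rigollet, 2024). Laplace expansions of order $L$ are valid for $p^{L+1}\ll n^L$, given smoothness of order $2L+2$ (Katsevich and Katsevich, 2026). With four derivatives, none of these guarantees goes past $p=\sqrt n$, and none limits what a different algorithm could do.

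In this article we give matching upper and lower bounds, first for EP and then for all deterministic methods with a given budget of communication. Table 1 summarizes them. They show that EP does dominate the CGA in the worst case, that the linear factor $p$ cannot be removed, and that regularity of the sites is not enough to reach $p=n$.

| Method | Bits used | Worst-case error | Critical dimension | Rate is optimal up to |
|---|---|---|---|---|
| Mode | $p\log^2n$ | $p/n^{1/2}$ | $n^{1/2}$ | $cp^2$ bits |
| EP, aEP | $p^2\log^2n$ | $p^2/n^{3/2}$ | $n^{3/4}$ | $cp^3$ bits |
| Corrected EP | $p^3\log^2n$ | $p^{5/2}/n^2$ | $n^{4/5}$ | $p^L$ bits, any fixed $L$ |

*Table 1. Orders of magnitude for the posterior mean, under the assumptions of Section 2.1, with $p$ large and $p/n$ small.*

Section 1 recalls EP and describes the class of methods we compare it with. Section 2 states the results, Section 3 draws some consequences, and Section 4 discusses limitations. Complete proofs are in the supplementary Section 5.

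### Notation and background

The target is $\pi\propto e^{-\psi}$ on $\mathbb R^p$, with $\psi=\sum_{i=1}^n\phi_i=nV$. Its mode, mean and covariance are $x^\star$, $\mu$ and $\Sigma$. Throughout,
$$\gamma=p/n\le1 .$$

We write $Hf$ for the Hessian and $|\cdot|$ for the Euclidean norm. For tensors, $\|\cdot\|$ is the induced operator norm, $\langle\cdot,\cdot\rangle$ the entrywise product and $\|\cdot\|_F$ its norm. We write $T[A]$ for the contraction of $T$ with all indices of $A$, and set $(T\star T)_{ab}=\langle T[e_a],T[e_b]\rangle$. For matrices and for tensors of order three,
$$|\langle A,A'\rangle|\le p\|A\|\|A'\|,\qquad |\langle T,T'\rangle|\le p^2\|T\|\|T'\|. \tag{1}$$

We use the inequality of Brascamp and Lieb (1976) in the following form. If $\nu\propto e^{-W}$ and $HW\ge M>0$ for a constant matrix $M$, then
$$\operatorname{var}_\nu f\le E_\nu[\nabla f\cdot M^{-1}\nabla f]. \tag{2}$$

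## 1 From EP to two-machine protocols

### EP and averaged EP

EP replaces each $\phi_i$ by a quadratic $S_i$ and returns $q\propto\exp(-\sum_iS_i)$. To update site $i$, it forms the cavity potential $S_{-i}=\sum_{j\ne i}S_j$ and the hybrid $h_i\propto\exp(-\phi_i-S_{-i})$. The new quadratic $S_i^+$ is chosen so that $\exp(-S_i^+-S_{-i})$ has the mean and covariance of $h_i$. A sweep updates all sites in parallel.

In aEP, every cavity potential is replaced by $\frac{n-1}{n}\sum_jS_j$, so only the sum needs to be stored (see also Li et al., 2015). We take hybrid moments to be computed exactly. A fixed point is always required to have proper cavities.

### Protocols

Give the first $\lfloor n/2\rfloor$ sites to one machine and the rest to another. Each machine may compute any function of its own sites and of the bits exchanged so far. After a deterministic exchange of at most $B$ bits, the first machine outputs an estimate of $\mu$. This is the standard model of communication complexity (Kushilevitz and Nisan, 1997). The analogous problem for the mode was studied by Tsitsiklis and Luo (1987) and by Alistarh and Korhonen (2021).

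The model covers a wide range of methods.

- A sweep of EP or aEP costs $O(p^2)$ numbers, because only sums of site parameters have to cross. The same is true with damping, or if the sites on a machine are merged.
- A deterministic algorithm that asks arbitrary questions about single sites, and receives $B$ bits of answers, can be simulated with $B$ bits.
- A deterministic algorithm that makes $r$ passes over the sites with $s$ bits of memory can be simulated with $2rs$ bits.

## 2 Behavior of EP in growing dimension

### 2.1 Assumptions

Fix $K>1$. We call $\phi\in C^4(\mathbb R^p)$ *regular* if, everywhere,
$$K^{-1}I\le H\phi\le KI,\qquad\|\nabla^3\phi\|\le K,\qquad\|\nabla^4\phi\|\le K .$$

**(A1)** Every $\phi_i$ is regular.

This is the set of conditions in the multivariate theorem of Dehaene and Barthelmé (2018), with their bound on the range of the Hessian strengthened to $K^{-1}I\le H\phi_i\le KI$. Our lower bounds therefore hold in their setting too. Our upper bounds use the extra log-concavity.

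**(A2)** $|x^\star|\le n$, and $|\nabla\phi_i(x^\star)|\le Kp$ for all $i$.

We need (A2) only for aEP and for counting bits. It is mild, since a typical score has length of order $\sqrt p$.

The positive constants $c,\gamma_0,p_0,\delta_0$, and those hidden in $O(\cdot)$, depend only on $K$. The value of $c$ may change from line to line. The eigenvalues of $n\Sigma$ lie in $[K^{-1},K]$, so $\sqrt n\,|m-\mu|$ measures the error of $m$ in standard deviations.

### 2.2 Accuracy of the fixed points

When $p\gg\sqrt n$, the posterior need not be close to its CGA, so EP cannot be justified through the CGA. We compare expectations of smooth functions instead.

**Theorem 1 (Accuracy of EP and aEP).** *Assume (A1) and $p\le\gamma_0n$. Then EP has a fixed point, and every fixed point $\mathcal N(m,C)$ satisfies*
$$|m-\mu|=O(\gamma^2),\qquad n\|C-\Sigma\|=O(\gamma). \tag{3}$$
*If EP starts from the second-order Taylor expansions of the sites at $x^\star$, then (3) holds after every sweep, including the first. With (A2), all of this also holds for aEP.*

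The proof (Section 5.2) shows that the target and the hybrids give nearly the same average to $\nabla\phi_i$, once their different means are accounted for. It also gives (3) for Gaussian variational inference. On our class, this improves both bounds of Katsevich and Rigollet (2024), for the mean and for the covariance, by a factor $p$, and removes the condition $p^2\lesssim n$.

### 2.3 The leading error

A hybrid contains the skewness of one site, while the target contains that of all $n$. EP therefore misses the terms in which the skewness of one site interacts with another site. These terms can be put back.

**Theorem 2 (Leading error and correction).** *Assume (A1) and $p\le\gamma_0n$, and let $q=\mathcal N(m,C)$ satisfy (3). Use affine coordinates $z$ in which $q=\mathcal N(0,I)$. In these coordinates, let $\mu_z,\Sigma_z$ be the mean and covariance of $\pi$, and let $G,J,T,Q$ be the expectations under $q$ of the first four derivatives of $\psi$. Set*
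$$\hat\Sigma=J^{-1}+\tfrac12T\star T,\qquad \hat\mu=-G-\tfrac12T[\hat\Sigma-I]+\tfrac16Q[T].$$
*Then $|\hat\mu-\mu_z|=O(\sqrt n\,\gamma^{5/2})$ and $\|\hat\Sigma-\Sigma_z\|=O(\gamma^{3/2})$. If $q$ is an EP fixed point, one may take $G=0$ and $J=I$:*
$$\mu_z=\tfrac16Q[T]-\tfrac14T[T\star T]+O(\sqrt n\,\gamma^{5/2}),\qquad \Sigma_z=I+\tfrac12T\star T+O(\gamma^{3/2}). \tag{4}$$

Terms of this form are familiar from formal cumulant expansions, for Laplace's method (Shun and McCullagh, 1995) and for EP (Opper et al., 2013). The content of the theorem is the remainder, which needs only four derivatives and holds up to $p=\gamma_0n$. The proof is in Section 5.3.

### 2.4 Where EP fails

A tensor of order three and operator norm one can have $\|T\|_F^2$ of order $p^2$. Let the first coordinate control the amplitude of such a tensor in the other coordinates. Integrating out the others then pushes the first coordinate in one direction, and EP does not register the push.

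**Theorem 3 (Failure of every fixed point).** *For all $p_0\le p\le n$ there is a regular $\phi$ with the following property. Let $\phi_i(x)=\phi(x)-y_i\cdot x$, where the average of the $y_i$ has length at most $\delta_0$. Then EP has a fixed point, and every fixed point $\mathcal N(m,C)$ satisfies*
$$\mu_1-m_1\ge c\gamma^2,\qquad n\operatorname{tr}(\Sigma-C)\ge c\,p\gamma .$$

Both rates in (3) are therefore sharp. The $y_i$ may be drawn independently from $\mathcal N(0,\delta_0^2I/4)$. The sites are then i.i.d., and the conclusion holds with probability tending to one. If all $y_i=0$, every aEP fixed point is an EP fixed point, so aEP fails as well. The proof is in Section 5.5.

### 2.5 Where every deterministic method fails

Theorem 2 improves on EP, and one might expect further corrections to keep improving on it. They cannot. Let $\mathcal E(B)$ be the infimum, over deterministic protocols using at most $B$ bits, of the worst-case value of $\sqrt n\,|\text{output}-\mu|$ under (A1) and (A2).

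**Theorem 4 (Lower bound for all protocols).** *Let $p_0\le p\le n$, $2\le k\le p-1$ and $B\le\frac1{20}\binom{p-1}{k}$. Then, with $c$ independent of $k$,*
$$\mathcal E(B)\ge c\,k^{-9}\,\frac{p^{5/2}}{n^2}. \tag{5}$$
*For $k=2$ and $k=3$, we also have $\mathcal E(B)\ge c\sqrt n\,\gamma^{k-1}$.*

*In particular, fix $\delta>0$. If $n^{4/5+\delta}\le p\le n$ and $n$ is large, then $\mathcal E(B)\ge c\,n^{\delta/4}$ for all $B\le\exp(n^{\delta/4})$.*

*Sketch (details in Section 5.4).* One machine adds a spherical harmonic $Y$ of degree $k$ to its sites, and the other subtracts a harmonic $Y'$. If $Y=Y'$, the posterior is exactly Gaussian. Otherwise its mean moves by an amount proportional to $\|Y-Y'\|_2^2$. The machines must therefore test two very long descriptions for equality. Raising $k$ makes the descriptions exponentially longer, and costs only a power of $k$ in amplitude.

**Theorem 5 (Matching protocols).** *Assume (A1), (A2) and $p\le\gamma_0n$. The errors $O(p/n^{1/2})$, $O(p^2/n^{3/2})$ and $O(p^{5/2}/n^2)$ are attained with $O(p\log^2n)$, $O(p^2\log^2n)$ and $O(p^3\log^2n)$ bits, respectively.*

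The three protocols find the mode, add one sweep, and add the correction of Theorem 2 (Section 5.6). Theorem 4 with $k=2$, $k=3$ and a fixed $k>L$ gives the last column of Table 1.

## 3 Consequences

### 3.1 EP leaves Newton's algorithm at $p\approx\sqrt n$

Lemma 9 below, with $k=2$, gives a model with identical regular sites for which $x^\star=0$ and $\mu_1\ge c\gamma$. For small $\gamma$, Theorem 1 shows that one sweep moves the mean from $x^\star$ by order $\gamma$. Each updated site therefore differs from its Taylor expansion by order $p/n$.

So the linear factor $p$ in the bound of Dehaene and Barthelmé is necessary. However, this departure from Newton's algorithm is a move towards the true mean. For $\sqrt n\ll p\ll n^{3/4}$, the EP mean is asymptotically exact in this model, while the mode is off by a diverging number of standard deviations.

### 3.2 Different summaries fail at different dimensions

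In the example of Theorem 3, let $p/n^{3/4}\to\infty$. By Chebyshev's inequality, the central EP interval for $x_1$, at any fixed level, has posterior probability tending to zero.

The Gaussian as a whole fails earlier. EP aims at the moment-matched Gaussian $\mathcal N(\mu,\Sigma)$. By the explicit formula for Gaussians, minus the logarithm of its Hellinger affinity with $\mathcal N(m,C)$ is of order
$$n|m-\mu|^2+n^2\|C-\Sigma\|_F^2 .$$
This is $O(p^3/n^2)$ by Theorem 1, and at least $cp^3/n^2$ in the example. The worst-case total variation distance between the two Gaussians thus tends to $0$ if $p\ll n^{2/3}$, and to $1$ if $p\gg n^{2/3}$.

The variance of each linear functional, in contrast, is asymptotically correct whenever $p\ll n$.

### 3.3 A well-specified example

The exponent $3/4$ also appears in a one-way layout with $p$ groups of $\ell=n/p$ observations and a flat prior. An observation in group $j$ is the sum of an $\mathcal N(x_j,1)$ variable and an independent Bernoulli variable with log-odds $x_j$. Its site is $\Phi(x_j)-yx_j$, where $\Phi(s)=s^2/2+\log(1+e^s)$.

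EP decouples over the groups, by the argument at the end of Section 5.5. Applying (4) in dimension one gives
$$\mu_j-m_j=\ell^{-2}b(x_j^\star)+O(\ell^{-5/2}),\qquad b=\frac{\Phi^{(3)}\Phi^{(4)}}{6(\Phi'')^4}-\frac{(\Phi^{(3)})^3}{4(\Phi'')^5}.$$
The function $b$ is bounded, analytic and not identically zero. Suppose all true effects equal $s_0$, with $b(s_0)\neq0$, and let $\ell\to\infty$. EP then misses the posterior mean of the average effect by $(b(s_0)+o_P(1))\ell^{-2}$. This is again of order $p^2/n^{3/2}$ standard deviations.

## 4 Conclusion

For strongly log-concave sites with four bounded derivatives, the large-data guarantee for the EP mean extends exactly to $p=o(n^{3/4})$. A correction extends it to $p=o(n^{4/5})$. Any polynomial gain beyond that costs a deterministic method a stretched-exponential amount of communication.

These are worst-case results. Models with more structure, such as generalized linear models with well-spread designs, may behave better, and we do not claim that the sites of Theorems 3 and 4 come from a well-specified likelihood. Theorem 4 does not apply to randomized methods, for which equality is easy to test. The upper bounds count communication and ignore the cost of computing local integrals.

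Finally, the exponent $4/5$ belongs to four derivatives. With $s\ge4$ bounded derivatives, one can replace $\gamma^2k^{-4}$ by $\gamma^{s/2}k^{-s}$ in (20) below. The same proof then gives $\mathcal E(B)\ge c_s\sqrt n\,\gamma^{s-3/2}k^{-2s-1}$, so $p=n$ stays out of reach for every finite $s$. We do not know whether this exponent of $\gamma$ is sharp for $s>4$.

# Supplementary information

## 5 Proofs

We first compare regular distributions with Gaussians. We then prove Theorems 1, 2, 4, 3 and 5, in that order. All integrands grow polynomially and all densities have Gaussian tails, which justifies the integrations by parts.

### 5.1 Comparison with Gaussians

Let $\nu\propto e^{-nU}$ with $U$ regular. Write $m,C$ for its mean and covariance, $\bar\nu=\mathcal N(m,C)$, $\xi=x-m$ and $\tau=\sup\|\nabla^3U\|$. Integration by parts gives
$$nE_\nu[\nabla U\cdot X]=E_\nu\operatorname{div}X \tag{6}$$
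for vector fields $X$. In particular $E_\nu\nabla U=0$. Since $nC\le KI$ by (2), a Taylor expansion at $m$ gives
$$|\nabla U(m)|\le K\tau\gamma/2. \tag{7}$$

Let $g^\perp$ be the residual of $g$ after projection on the affine functions in $L^2(\nu)$. Apply (2) to $g-x\cdot E_\nu\nabla g$, and then to each $\partial_jg$. This gives
$$E_\nu(g^\perp)^2\le(K/n)^2E_\nu\|Hg\|_F^2. \tag{8}$$
Set $R=n\nabla U-C^{-1}\xi$ and $R_e=e\cdot R$. By (6), $R$ is orthogonal to affine functions, so $R_e=n(\partial_eU)^\perp$. From (6) and (8),
$$nE_\nu HU-C^{-1}=E_\nu RR^{\mathsf T},\qquad 0\le E_\nu RR^{\mathsf T}\le K^2\tau^2p\,I. \tag{9}$$

We call $\nu$ *nearly standard* if $\nabla U(0)=O(\gamma)$ and $HU(0)=I+O(\gamma)$. In that case
$$m=O(\gamma),\quad E_\nu|x|^4=O(\gamma^2),\quad nC=I+O(\gamma),\quad|\nabla U(x)-x|=O(|x|^2+\gamma). \tag{10}$$
The first bound follows from (7) and strong convexity. It gives $E_\nu|x|^2=O(\gamma)$, and the second follows from (2) applied to $|x|^2$. Taylor expansion at $0$ gives the fourth. It also gives $E_\nu H\phi=H\phi(0)+O(\gamma)$ for any regular $\phi$, and the third bound then follows from (9). In particular, $\bar\nu$ is nearly standard.

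For two Gaussians $q_0,q_1$, let $q_s$ have linearly interpolated mean and covariance. Differentiating in $s$ gives
$$E_{q_1}f-E_{q_0}f=\int_0^1\Big(E_{q_s}\nabla f\cdot(m_1-m_0)+\tfrac12\langle E_{q_s}Hf,C_1-C_0\rangle\Big)ds. \tag{11}$$
If $q_0$ and $q_1$ are nearly standard, so is every $q_s$.

**Lemma 6.** *Let $\nu$ be nearly standard, $T_0=\nabla^3U(0)$, and let $q$ be any nearly standard Gaussian.*

*(a) If $f\in C^1$ and $|\nabla f(x)|\le|x|$, then $E_\nu f-E_qf=O(\gamma^{3/2})$.*

*(b) If $f\in C^3$ and $\|\nabla^3f\|\le1$, then $E_\nu f-E_{\bar\nu}f=O(\tau\gamma^2)$.*

*(c) For $f$ as in (b),*
$$E_\nu f-E_{\bar\nu}f=-\frac{\langle T_0,E_q\nabla^3f\rangle}{6n^2}+O(\gamma^{5/2}).$$

*(d) $(nC)^{-1}=E_\nu HU-T_0\star T_0/(2n)+O(\gamma^{3/2})$.*

*Proof.* We use the Ornstein–Uhlenbeck solution of Stein's equation (Barbour, 1990). For $W\sim\mathcal N(0,C)$, the function
$$u(x)=\int_0^1\Big(Ef\big(m+s\xi+\sqrt{1-s^2}\,W\big)-E_{\bar\nu}f\Big)\frac{ds}s$$
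solves $f-E_{\bar\nu}f=\xi\cdot\nabla u-\langle C,Hu\rangle$.

(a) After mollifying, we may assume $f$ is smooth. Use the solution for $\mathcal N(0,I/n)$ in place of $\bar\nu$. It satisfies $|\nabla u(x)|=O(|x|+\sqrt\gamma)$. By (6) and (10),
$$E_\nu f-E_{\mathcal N(0,I/n)}f=E_\nu[(x-\nabla U)\cdot\nabla u]=O(\gamma^{3/2}).$$
The same holds for $q$, and we subtract.

(b) Differentiation under the integral gives $\|\nabla^3u\|\le\frac13$ and $E_{\bar\nu}\nabla^3u=\frac13E_{\bar\nu}\nabla^3f$. Let $e$ run over an orthonormal eigenbasis of $C$, with eigenvalues $\sigma_e=(1+O(\gamma))/n$. By (6),
$$E_\nu f-E_{\bar\nu}f=-\sum_e\sigma_eE_\nu[R_e\,\partial_eu]. \tag{12}$$
We may replace $\partial_eu$ by $(\partial_eu)^\perp$. By (8), (9) and Cauchy–Schwarz, each expectation is $O(\tau\gamma)$, which proves (b).

(c) and (d). We claim that for every unit vector $e$ and every $g\in C^2$ with $\|Hg\|=O(1)$,
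$$E_\nu[R_eg]=\frac{\langle T_0[e],E_qHg\rangle}{2n}+O(\gamma^{3/2}). \tag{13}$$
Neither side changes if we add an affine function to $g$, so assume $\nabla g(0)=0$. Put $A=T_0[e]$ and $b=\frac12\nabla U\cdot A\xi$. For any test function $v$, (6) with $X=(v-E_\nu v)A\xi$ gives
$$\operatorname{cov}_\nu(b,v)=\frac1{2n}E_\nu[A\xi\cdot\nabla v].$$
This vanishes for affine $v$, so $b^\perp=b-E_\nu b$. Now write
$$\partial_eU-b=\big(\partial_eU-\tfrac12\xi\cdot A\xi\big)-\tfrac12(\nabla U-\xi)\cdot A\xi .$$
The first term has Hessian of operator norm $O(|x|)$. The second has gradient $O(|x|^2+\gamma)$. By (8) and (2) respectively, both have residuals of second moment $O(\gamma^2/n)$. Also $E_\nu(g^\perp)^2=O(\gamma/n)$ by (8). Cauchy–Schwarz gives
$$E_\nu[R_eg]=n\operatorname{cov}_\nu(b,g)+O(\gamma^{3/2})=\tfrac12E_\nu[A\xi\cdot\nabla g]+O(\gamma^{3/2}).$$

Since $|\nabla g(x)|=O(|x|)$, shifting $\xi$ by $O(\gamma)$ changes the last expectation by $O(\gamma^{3/2})$. The function $Ax\cdot\nabla g$ has gradient $O(|x|)$, so (a) applies to it. Up to $O(\gamma^{3/2})$, the expectation therefore equals
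$$E_q[A(x-m_q)\cdot\nabla g]=\operatorname{tr}(AC_q\,E_qHg)=\langle A,E_qHg\rangle/n+O(\gamma^2),$$
where $m_q,C_q$ are the moments of $q$. This proves (13).

For (d), take $g=\partial_{e'}U$ with $e'$ a unit vector. Then $E_\nu[R_eg]=E_\nu[R_eR_{e'}]/n$. We conclude using $E_q\nabla^3U=T_0+O(\sqrt\gamma)$, (1) and (9).

For (c), insert (13) in (12), with $g=\partial_eu$ and $q=\bar\nu$. This proves (c) for $q=\bar\nu$. Finally, the left side of (13) does not depend on $q$. Taking $g=\partial_ef$ and summing over $e$ shows that $\langle T_0,E_q\nabla^3f\rangle/n^2$ changes by $O(\gamma^{5/2})$ when $q$ is changed. ∎

### 5.2 Proof of Theorem 1

EP and aEP commute with affine changes of variables. Here and in Section 5.3 we therefore assume $x^\star=0$ and $HV(0)=I$, at the price of replacing $K$ by a power of $K$. The target is then nearly standard.

**An expansion of the mean gradient.** Let $Z\sim\mathcal N(0,I/n)$, let $\phi$ be regular, and let $\nu$ be nearly standard with mean $m$. Apply Lemma 6(b) to $\partial_e\phi$, and then (11) between $\mathcal N(0,I/n)$ and $\bar\nu$. The covariance term in (11) is $O(\gamma^2)$ by (1) and (10). Hence
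$$E_\nu\nabla\phi=E\nabla\phi(Z)+H\phi(0)m+O(\gamma^2). \tag{14}$$
Taking $\nu=\pi$ and $\phi=V$, and recalling (10), we get
$$\mu=-E\nabla V(Z)+O(\gamma^2),\qquad\mu=O(\gamma),\qquad n\Sigma=I+O(\gamma). \tag{15}$$

**The site update.** Write $S_i(x)=(\nabla\phi_i(0)+d_i)\cdot x+\frac12x\cdot\Lambda_ix$, and let $m_i,C_i$ be the moments of $h_i$. For any proper cavity, (2) and the Cramér–Rao inequality give
$$K^{-1}I\le\Lambda_i^+=C_i^{-1}-HS_{-i}\le KI .$$
These bounds hold at all fixed points and along the iteration. For both EP and aEP, we thus have $h_i\propto e^{-nU_i}$ with $U_i$ regular and $\tau\le K/n$. Moreover,
$$\nabla S_i^+(m_i)=E_{h_i}\nabla\phi_i,\qquad\Lambda_i^+=E_{h_i}H\phi_i+O(\gamma/n). \tag{16}$$
The first identity, due to Dehaene and Barthelmé, holds because both sides equal $-\nabla S_{-i}(m_i)$. The second is (9).

**A stable region.** We follow their use of Brouwer's theorem. Suppose $|m_i|\le L\gamma$, where $L\ge1$ and $L^2\gamma\le1$. Then $E_{h_i}|x|^2\le(K+1)\gamma$. Expanding (16) at $0$ gives
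$$\Lambda_i^+=H\phi_i(0)+O(L\gamma),\qquad d_i^+=(H\phi_i(0)-\Lambda_i^+)m_i+O(\gamma).$$
So, for a constant $c_0$ independent of $L$,
$$|d_i^+|\le c_0\gamma,\qquad\|\Lambda_i^+-H\phi_i(0)\|\le c_0L\gamma,\qquad K^{-1}I\le\Lambda_i^+\le KI. \tag{17}$$
Let $\mathcal S$ be the set of parameters $(d_i,\Lambda_i)_{i\le n}$ obeying these bounds. It is compact and convex, and contains the Taylor expansions of the sites.

Since $\sum_j\nabla\phi_j(0)=0$, we have
$$n\nabla U_i(0)=\sum_{j\ne i}d_j\ \ \text{(EP)},\qquad n\nabla U_i(0)=\nabla\phi_i(0)+\frac{n-1}n\sum_jd_j\ \ \text{(aEP)}.$$
On $\mathcal S$ this gives $|\nabla U_i(0)|\le(c_0+K)\gamma$, using (A2) for aEP. By (7) and strong convexity, $m_i=O(\gamma)$ with a constant independent of $L$.

The same bound holds at every fixed point. Let $m$ be its mean, so that $\sum_i\nabla S_i(m)=0$.

- For EP, $m_i=m$. Expanding (16) at $m$ gives $\nabla V(m)=O(\gamma)$, so $m=O(\gamma)$.
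- For aEP, $\nabla U_i(m)=\nabla\phi_i(m)/n$, so (7) and (A2) give $m_i-m=O(\gamma+|m|/n)$. Then (16) gives $\nabla V(m)=O(\gamma+|m|/n)$. Since $n\ge1/\gamma_0$ is large, $m$ and all $m_i$ are $O(\gamma)$.

Choose $L$ larger than these constants, and then $\gamma_0\le L^{-2}$. By (17), a sweep maps $\mathcal S$ into itself, and $\mathcal S$ contains every fixed point. A sweep is continuous, so Brouwer's theorem gives a fixed point.

**Accuracy.** On $\mathcal S$, all hybrids are nearly standard with $\tau\le K/n$, and this is all we now use. By (14) and (16),
$$\nabla S_i^+(0)=E\nabla\phi_i(Z)+(H\phi_i(0)-\Lambda_i^+)m_i+O(\gamma^2)=E\nabla\phi_i(Z)+O(\gamma^2).$$
Average over $i$. The new approximation has $nC=I+O(\gamma)$ and mean $-nC\,(E\nabla V(Z)+O(\gamma^2))$. Comparison with (15) proves (3).

**Variational inference.** A stationary point $q=\mathcal N(m,C)$ satisfies $E_q\nabla V=0$ and $(nC)^{-1}=E_qHV$. Taylor expansion gives $m=O(\gamma)$, and then $nC=I+O(\gamma)$. So $q$ is nearly standard, and (14) and (15) give (3). ∎

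### 5.3 Proof of Theorem 2

By (3), $q$ is nearly standard. Put $T_0=\nabla^3V(0)$, $Q_0=E_q\nabla^4V$ and $J_0=E_qHV=I+O(\gamma)$.

Let $\phi$ be regular, and let $\nu$ be nearly standard with mean $m+O(\gamma^2)$. Apply Lemma 6(a) to $\partial_e^2\phi$ minus its affine Taylor polynomial at $0$. This gives
$$E_\nu H\phi=E_qH\phi+O(\gamma^{3/2}). \tag{18}$$
Combine (18) with Lemma 6(d) for $\nu=\pi$. Since $T_0\star T_0/n=O(\gamma)$, inversion gives
$$n\Sigma=J_0^{-1}+\frac{T_0\star T_0}{2n}+O(\gamma^{3/2}).$$

Next we compute $E_{\bar\pi}\nabla V$ in two ways. Since $E_\pi\nabla V=0$, Lemma 6(c) with $f=\partial_eV$ shows that it is $Q_0[T_0]/(6n^2)+O(\gamma^{5/2})$. We can also use (11) between $q$ and $\bar\pi$, where $E_{q_s}HV=I+O(\gamma)$ and $E_{q_s}\nabla^3V=T_0+O(\sqrt\gamma)$. Equating the results and using (3),
$$\mu-m=-E_q\nabla V-\tfrac12T_0[\Sigma-C]+\frac{Q_0[T_0]}{6n^2}+O(\gamma^{5/2}). \tag{19}$$
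By (1) and (3), the left side and the two contractions are $O(\gamma^2)$. Hence so is $E_q\nabla V$.

The statement is invariant under rotations of $z$, so take $z=C^{-1/2}(x-m)$. With $M=(nC)^{1/2}=I+O(\gamma)$,
$$G=\sqrt n\,ME_q\nabla V,\quad J=MJ_0M,\quad T=n^{-1/2}\big(T_0+O(\sqrt\gamma)\big),\quad Q=n^{-1}\big(Q_0+O(\gamma)\big).$$
Also $\Sigma_z=M^{-1}n\Sigma M^{-1}$ and $\mu_z=\sqrt nM^{-1}(\mu-m)$. Substituting and using (1), the two expansions become
$$\Sigma_z=\hat\Sigma+O(\gamma^{3/2}),\qquad\mu_z=-G-\tfrac12T[\Sigma_z-I]+\tfrac16Q[T]+O(\sqrt n\,\gamma^{5/2}).$$
Replacing $\Sigma_z$ by $\hat\Sigma$ costs $O(n^{-1/2}p\gamma^{3/2})=O(\sqrt n\,\gamma^{5/2})$. This proves the first claim.

At an EP fixed point, $\bar h_i=q$ and $\sum_iE_{h_i}\nabla\phi_i=0$. Lemma 6(b) with $\tau\le K/n$ gives $E_q\nabla V=O(\gamma^2/n)$, so $G=O(\sqrt n\,\gamma^3)$. By (16) and (18), $(nC)^{-1}=J_0+O(\gamma^{3/2})$, so $J=I+O(\gamma^{3/2})$. This proves (4). ∎

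### 5.4 Proof of Theorem 4

Let $D=p-1\ge3$, and write $x=(t,r\theta)$ with $t\in\mathbb R$, $r\ge0$ and $\theta\in S^{D-1}$. Let $\sigma$ be the uniform probability on the sphere, and $\|\cdot\|_2$ the norm of $L^2(\sigma)$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, and $N$ its dimension. Products of $k$ distinct coordinates are harmonic, so $N\ge\binom Dk$. We use three classical facts.

- The spherical Laplacian acts on $\mathcal H_k$ as $-\lambda$, where $\lambda=k(k+D-2)\ge kD$.
- An orthonormal basis of $\mathcal H_k$ satisfies $\sum_jY_j(\theta)^2=N$ for every $\theta$.
- On a great circle, $Y\in\mathcal H_k$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its $j$th derivative there is at most $k^j\sup|Y|$.

**Lemma 7 (Many separated harmonics).** *There are an absolute constant $c_1>0$ and a set $\mathcal Y\subset\mathcal H_k$ with at least $\max(2,e^{N/8}/2)$ elements, such that $\sup|Y|\le1$ for all $Y\in\mathcal Y$, and $\|(Y-Y')/2\|_2^2\ge c_1/(D\log k)$ for distinct $Y,Y'\in\mathcal Y$.*

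*Proof.* We use the Salem–Zygmund argument (see Kahane, 1985). For independent uniform signs $s_j$, put $Y_s=N^{-1/2}\sum_js_jY_j$. Hoeffding's inequality gives $P(|Y_s(\theta)|>v)\le2e^{-v^2/2}$.

Take a geodesic $1/(2k)$-net with at most $(7k)^D$ points. By Bernstein's inequality, $\sup|Y_s|$ is at most twice its maximum over the net. So, for at least half of all sign vectors, $\sup|Y_s|\le M$, where $M=O(\sqrt{D\log k})$.

A Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}$ of all sign vectors. Starting with an opposite pair, we can therefore choose greedily the required number of good vectors at mutual distance more than $N/4$. These satisfy $\|Y_s-Y_{s'}\|_2^2\ge1$. Divide by $M$. ∎

Call $Y\in\mathcal H_k$ *spread* if $\sup|Y|\le1$ and $\|Y\|_2^2\ge c_1/(D\log k)$. Let $E_\beta$ denote expectation under the probability $\sigma_\beta\propto e^{-\beta Y}\sigma$.

**Lemma 8 (Response to a tilt).** *Let $Y$ be spread. Then $-E_\beta Y\ge0$ for all $\beta\ge0$. For an absolute constant $c_2>0$,*
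$$-E_\beta Y\ge\tfrac12\beta\|Y\|_2^2\qquad\text{if }0\le\beta\le c_2D/k^4 .$$

*Proof.* The first claim holds because $E_0Y=0$ and $\frac d{d\beta}E_\beta Y=-\operatorname{var}_\beta Y$.

A 1-Lipschitz $f$ on the sphere satisfies $\log E_0e^{v(f-E_0f)}\le v^2/(2(D-2))$ for all real $v$ (Ledoux, 2001, Chapter 2). By the variational formula for relative entropy,
$$|E_\beta f-E_0f|\le\omega:=\sqrt{2\,\mathrm{KL}(\sigma_\beta\|\sigma)/(D-2)} .$$
The function $Y$ is $k$-Lipschitz. By Jensen's inequality, $\mathrm{KL}(\sigma_\beta\|\sigma)\le-\beta E_\beta Y\le\beta k\omega$. Hence $\omega\le2\beta k/(D-2)$.

Let $\Gamma$ be the squared length of the spherical gradient of $Y$. It is $2k^3$-Lipschitz, by Bernstein's inequality with $j=1,2$. Moreover $E_0\Gamma=\lambda\|Y\|_2^2\ge c_1$. So, for small $c_2$,
$$E_\beta\Gamma\ge E_0\Gamma-\frac{4\beta k^4}{D-2}\ge\tfrac12\lambda\|Y\|_2^2 .$$
Integration by parts on the sphere gives $-\lambda E_\beta Y=\beta E_\beta\Gamma$, which finishes the proof. ∎

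**The perturbations.** Let $a(t)=2+\tanh t$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac12,2]$ and supported in $[\frac14,4]$. For $Y\in\mathcal H_k$ with $\sup|Y|\le1$, define $F_Y$ in one of two ways:
$$F_Y(x)=\varepsilon\gamma^2k^{-4}\,a(t/\sqrt\gamma)\,\chi(r/\sqrt\gamma)\,Y(\theta)\qquad(k\ge2), \tag{20}$$
$$F_Y(x)=\varepsilon\,a(t)\,e^{-r^2}r^k\,Y(\theta)\qquad(k=2,3). \tag{21}$$
In both cases $\nabla F_Y(0)=0$. We claim that $\|\nabla^jF_Y\|=O(\varepsilon)$ for $j=2,3,4$, with absolute constants.

By polarization and the product rule, it is enough to bound the derivatives of the factor in $(r,\theta)$ along lines of $\mathbb R^D$. Every line lies in a plane through the origin. On such a plane, Bernstein's inequality shows that $\chi(r)Y(\theta)$ has $j$th derivatives $O(k^j)$. So (20) has $j$th derivatives $O(\varepsilon\gamma^{2-j/2}k^{j-4})=O(\varepsilon)$. In (21), $r^kY(\theta)$ is on each plane a homogeneous polynomial with bounded coefficients. This gives the claim, and also the bound for $j=5$.

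Hence $\frac12|x|^2\pm F_Y$ is regular if $\varepsilon$ is small enough in terms of $K$.

**Lemma 9 (Displacement of the mean).** *Fix $\varepsilon$ small, and let $p_0\le p\le n$. Let $Y$ be spread, $\kappa\in[\frac12,1]$ and $V=\frac12|x|^2+\kappa F_Y$. Then $\mu_1\ge c\,\gamma^{5/2}k^{-9}$ for (20), and $\mu_1\ge c\,\gamma^{k-1}$ for (21).*

*Proof.* Write $\kappa F_Y=\alpha(t)\rho(r)Y(\theta)$, where $\rho(r)$ is $\chi(r/\sqrt\gamma)$ or $e^{-r^2}r^k$. Given $(t,r)$, the law of $\theta$ is $\sigma_\beta$ with $\beta=n\alpha(t)\rho(r)$. From $E_\pi\partial_tV=0$,
$$\mu_1=E_\pi\big[\alpha'(t)\rho(r)\,(-E_\beta Y)\big].$$
The integrand is nonnegative by Lemma 8. We may therefore restrict it to
$$\Omega=\{|t|\le\sqrt\gamma,\ \ \sqrt\gamma/2\le r\le2\sqrt\gamma\}.$$

This event has probability at least $\frac12$. Indeed $|\nabla F_Y(x)|=O(\varepsilon|x|)$, so (6) gives $E_\pi|x|^2=(1+O(\varepsilon))\gamma$ and $|\mu|=O(\varepsilon\sqrt\gamma)$. By (2), $t$ and $r$ have variances $O(\gamma/p)$. Chebyshev's inequality gives the claim for small $\varepsilon$ and large $p_0$.

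On $\Omega$ the following orders hold, with absolute constants.

- For (20): $\alpha\asymp\varepsilon\gamma^2k^{-4}$, $\alpha'\asymp\varepsilon\gamma^{3/2}k^{-4}$ and $\rho=1$.
- For (21): $\alpha\asymp\alpha'\asymp\varepsilon$ and $\rho\asymp\gamma^{k/2}$.

In both cases $\beta=O(\varepsilon p/k^4)$, so Lemma 8 applies for small $\varepsilon$. It gives
$$\mu_1\ge\tfrac14\,n\,\|Y\|_2^2\,\inf_\Omega\big(\alpha\alpha'\rho^2\big).$$
This is at least $c\,\gamma^{5/2}/(k^8\log k)$ for (20), and at least $c\,\gamma^{k-1}$ for (21). ∎

**The reduction.** We use a fooling set built from a code, as in the deterministic lower bound of Alon et al. (1999). For $Y,Y'\in\mathcal Y$, define the input $(Y,Y')$ as follows. The first machine holds $\lfloor n/2\rfloor$ copies of $\frac12|x|^2+F_Y$. The second holds as many copies of $\frac12|x|^2-F_{Y'}$, and one site $\frac12|x|^2$ if $n$ is odd. Conditions (A1) and (A2) hold with $x^\star=0$, and
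$$V=\tfrac12|x|^2+\kappa F_{(Y-Y')/2},\qquad\kappa=2\lfloor n/2\rfloor/n .$$
If $Y=Y'$, then $\mu=0$. Otherwise Lemma 9 applies.

A protocol with $B\le N/20$ bits has at most $2^B<|\mathcal Y|$ transcripts. So two inputs $(Y,Y)$ and $(Y',Y')$ with $Y\ne Y'$ produce the same transcript. Each bit depends only on the sender's input and on the earlier bits. By induction, $(Y,Y')$ produces that transcript too.

The first machine therefore gives the same output on $(Y,Y)$ and $(Y,Y')$. On one of them, its error is at least half the displacement in Lemma 9. Multiplying by $\sqrt n$ proves (5) and the bounds for $k=2,3$.

For the last claim, take $k=\lceil n^{\delta/4}\rceil$. For large $n$ we have $\binom Dk\ge(D/k)^k\ge20e^k$. The right side of (5) is then at least $c\,n^{5\delta/2-9\delta/4}=c\,n^{\delta/4}$. ∎

### 5.5 Proof of Theorem 3

First let $4\le p\le\gamma_1n$, where $\gamma_1\le\gamma_0$ will be chosen small. Take a spread $Y\in\mathcal H_3$, and let $\phi=\frac12|x|^2+F_Y$ with $F_Y$ from (21).

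Let $P(r\theta)=r^3Y(\theta)$, and let $M=\nabla^3P$, a constant tensor that does not involve the coordinate $t$. Since $P$ is a harmonic cubic, a standard Gaussian $W\in\mathbb R^D$ gives
$$\|M\|_F^2=6EP(W)^2=6E|W|^6\,\|Y\|_2^2\ge cp^2 .$$
Since $a(0)=2$ and $a'(0)=1$,
$$H\phi(0)=I,\qquad\nabla^3\phi(0)=2\varepsilon M,\qquad\nabla^3\phi(0)[e_1]=0,\qquad\nabla^4\phi(0)[e_1]=\varepsilon M .$$

Put $\eta=\delta_0+\sqrt\gamma$. The mode satisfies $|x^\star|\le K\delta_0$. By Theorem 1 and (15), fixed points exist, and each fixed point $q$ has $E_q|x|=O(\eta)$ and $nC=I+O(\eta)$. The fifth derivative of $\phi$ is bounded. In the coordinates $z=C^{-1/2}(x-m)$ we thus have
$$T=n^{-1/2}\big(\nabla^3\phi(0)+O(\eta)\big),\qquad Q=n^{-1}\big(\nabla^4\phi(0)+O(\eta)\big).$$
Substituting in (4) and using (1),
$$\mu_1-m_1=\frac{\varepsilon^2\|M\|_F^2}{3n^2}+O(\eta\gamma^2),\qquad n\operatorname{tr}(\Sigma-C)=\frac{2\varepsilon^2\|M\|_F^2}{n}+O(\eta p\gamma).$$
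With $\varepsilon$ fixed, choose $\delta_0$ and $\gamma_1$ so small that the first terms dominate.

Now let $\gamma_1n<p\le n$. Write $x=(x',x'')$, with $x'$ of dimension $\lfloor\gamma_1n\rfloor$, which is at least $4$ if $p_0$ is large. Use the previous function in $x'$, and add $\frac12|x''|^2$.

Each hybrid is then a Gaussian multiplied by a function of $x'$. Moment matching preserves the Gaussian conditional law of $x''$ given $x'$. So each updated site is a quadratic in $x'$ plus the exact quadratic in $x''$. The fixed points are therefore the products of a fixed point of the smaller model with the exact posterior of $x''$. Since $\gamma_1$ is a constant, both bounds follow. ∎

### 5.6 Proof of Theorem 5

By (A1) and (A2), every number sent below is bounded by a fixed power of $n$. We round it to precision $n^{-A}$, for a large fixed $A$. Each number then costs $O(\log n)$ bits.

*First protocol.* The machines run gradient descent on $V$ from $0$ with step $1/K$, exchanging their partial sums of gradients. Each step contracts the distance to $x^\star$ by $1-K^{-2}$, up to rounding. After $O(\log n)$ steps they share a point $\tilde x$ within $n^{-2}$ of $x^\star$. By (15), $|\tilde x-\mu|=O(\gamma)$.

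*Second protocol.* They next exchange Hessians and obtain a rounded value $\tilde H$ of $HV(\tilde x)$. Each machine updates its own sites with the aEP cavity $\mathcal N(\tilde x,((n-1)\tilde H)^{-1})$, and they exchange the sums of the new site parameters. This takes $O(p^2)$ further numbers. In the coordinates of Section 5.2, (A2) shows that all hybrids are nearly standard. The accuracy step of that section gives (3).

*Third protocol.* Using this Gaussian as $q$, they exchange their contributions to $G$, $J$ and $T$. They then exchange their contributions to the vector $Q[T]$, which is linear in $Q$. This takes $O(p^3)$ further numbers. Theorem 2 gives an error of $O(\sqrt n\,\gamma^{5/2})=O(p^{5/2}/n^2)$ standard deviations.

In the last two protocols, the output is obtained from the transmitted sums by a fixed number of contractions and of inversions and square roots of well-conditioned matrices. Rounding errors are therefore amplified by at most a fixed power of $n$, and are negligible for large $A$. ∎
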